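# When Sampling-Based Standard Errors for Distributional Synthetic Controls Are Cluster-Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution-regression synthetic control estimator of Wied (2026) comes with standard errors that ignore group-by-period shocks. One would expect such shocks to drive the size of the associated test to one. We prove that with many donors they do not. Because the sampling error of a distribution function is locally Brownian, the squared weights, adjusted for pre-treatment fit, sum to one in the limit. The sandwich variance then dominates a placebo variance, whatever happens after treatment. Suppose the treated group is drawn at random and the groups' sampling covariances are asymptotically proportional. Then the nominal 5% $t$-test has worst-case asymptotic size of about 7.1%, with one pre-treatment period and no parallel trends assumption. For parameter functions with $s$ derivatives and cells of size $n$, the guarantee holds with $J\gg n^{1/(2s-1)}$ donors. The size can tend to one if $J\ll n^{1/(2s-1)}$, or if the weights are ridge-regularised.

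**Keywords:** Cluster-robust inference, distribution regression, overfitting, placebo test, synthetic control.

**JEL Codes:** C12, C14, C21, C23.

## 1 Introduction

Synthetic control (SC) methods (Abadie and Gardeazabal, 2003; Abadie et al., 2010) compare one treated group with a weighted average of untreated donors. With individual data, the comparison can be made for whole distributions (Gunsilius, 2023). Wied (2026) makes it for conditional distributions. He fits a distribution regression (DR; Foresi and Peracchi, 1995; Chernozhukov et al., 2013) in each group and period and matches the coefficient functions by least squares. The weights sum to one and may be negative. For a fixed number $J$ of donors, a nonsingular Gram matrix and exact parallel trends, he derives a sandwich variance that includes the error in the weights.

This variance is built from the sampling of individuals alone. It is well known that such variances are too small when the members of a group share a shock, and that the problem worsens as the cells grow (Moulton, 1990; Bertrand et al., 2004; Donald and Lang, 2007). With one treated group, the established remedies estimate the shock distribution explicitly from other groups or periods (Conley and Taber, 2011; Ferman and Pinto, 2019) or use placebo assignments (Abadie et al., 2010; Lei and Sudijono, 2024). Alvarez et al. (2026) survey them. The factor model that motivates Wied's method contains group-by-period shocks, but his limit theory excludes them. Whether the inference survives them is therefore the main question about the method.

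We answer this question for a growing donor pool. There are four results.

1. The weight-estimation term of the sandwich variance is asymptotically at least as large as a placebo variance. The squared $t$-statistic is at most the treated group's ratio of post- to pre-treatment squared error, divided by an average of the donors' ratios. No assumption is made on the post-treatment distributions (Theorem 3.1).
2. Under random assignment, the size of the test obeys a bound that does not depend on the magnitude or distribution of the shocks. With asymptotically proportional sampling covariances, the bound is sharp and is about 7.1% at nominal level 5% (Theorem 3.2).
3. For a fixed treated group and independent shocks, we find the limit distribution. It is standard normal if the shocks are Gaussian with variances proportional to the groups' sampling noise (Theorem 3.3).
4. We determine the order of the number of donors needed, and show that ridge regularisation removes the protection (Theorem 3.4).

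The mechanism is easiest to see when the groups are identical before treatment and afterwards receive independent shocks of variance $\tau^2$. With weights $\hat w$, the shocks give the estimated effect the variance $\tau^2(1+\|\hat w\|^2)$. The weight-estimation term is a quadratic form in the donors' post-treatment outcomes, and its mean is close to $\tau^2(1+\|\hat w\|^2)\|\hat w\|^2$. The two agree if $\|\hat w\|^2=1$. This is the limiting value when one Brownian path is regressed on many independent ones.

Regressions of this kind appear in the work of Phillips (1998) on spurious regression. The constant is known in machine learning. For identically distributed features with covariance eigenvalues $k^{-\alpha}$, interpolation has excess risk $\alpha-1$ times the noise variance (Mallinar et al., 2022; see Cheng and Montanari, 2024, for rigorous results), and Brownian motion has $\alpha=2$. Shen et al. (2023) and Spiess et al. (2023) relate SC to interpolating regressions. We know of no earlier result connecting this constant to standard errors or to clustering. Our proofs cover estimated DR coefficients, different covariances in different groups and arbitrary post-treatment outcomes. They use the second-order Stein formula of Bellec and Zhang (2021), combined with Lipschitz extension as in Bellec (2023).

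Section 2 describes the estimator and the statistics. Section 3 states the results. Section 4 relates them to Wied's application, and Section 5 concludes. Proofs are in the appendices.

## 2 Framework and Estimation

### 2.1 Framework

There are $N=J+1$ groups, $T_0\ge1$ pre-treatment periods and a post-treatment period $t^*$. Group 1 is treated unless stated otherwise. Cell $(i,t)$ contains $n_{it}$ observations of an outcome $Y$ and covariates $X\in\mathbb R^p$. We rescale the range of thresholds of interest to $[0,1]$; the outcome may fall outside it. For $t\le T_0$,
$$
F_{it}(y\mid x)=\Lambda(x'\theta_{it}(y)),\qquad y\in[0,1],
$$
where $\Lambda$ is the probit or logit link, with derivative $\lambda$. Throughout, $n$ is the order of a single cell size, and the populations may change with $n$. We condition on any shocks to the pre-treatment populations, so these are part of $\theta_{it}$.

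### 2.2 Point Estimation

Let $\hat\theta_{it}(y_l)$ be the binary maximum likelihood estimator at $y_l=l/m$, $l=1,\dots,m$. Its influence function is
$$
\varphi_{it}(y)=g_{it}(y,X)\big(1\{Y\le y\}-F_{it}(y\mid X)\big),\qquad
g_{it}(y,X)=\frac{\lambda}{\Lambda(1-\Lambda)}(X'\theta_{it}(y))\,\mathcal I_{it}(y)^{-1}X,
$$
where $\mathcal I_{it}(y)$ is the Fisher information.

Stack the pre-treatment coefficients of group $i$ into $\theta_i,\hat\theta_i\in\mathbb R^d$, with $d=pT_0m$. Stack $\varphi_{it}$ over the grid. The first-order covariance $\Omega_i$ of $\hat\theta_i$ is block diagonal over $t$, with blocks $n_{it}^{-1}\mathbb E\varphi_{it}\varphi_{it}'$. The sandwich estimator $\hat\Omega_i$ uses sample means and estimated coefficients.

Write $\hat\Theta=(\hat\theta_2,\dots,\hat\theta_N)$. The weights and the pre-treatment mean squared error are
$$
\hat w=\arg\min_{\mathbf 1'w=1}\|\hat\theta_1-\hat\Theta w\|^2,\qquad
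\hat\kappa_1=\frac{\|\hat\theta_1-\hat\Theta\hat w\|^2}{T_0m}.
$$
Fix $(y,x)$ and let $b_i=x'\hat\theta_{it^*}(y)$. The estimated effect on the index scale is
$$
\hat\delta_1=b_1-\sum_{j\ge2}\hat w_jb_j .
$$

### 2.3 Inference

With $\hat G=\hat\Theta'\hat\Theta/(T_0m)$, the derivative of $\hat w$ with respect to $\hat\theta_1$ is
$$
\hat\Gamma=\frac1{T_0m}\Big(\hat G^{-1}-\frac{\hat G^{-1}\mathbf 1\mathbf 1'\hat G^{-1}}{\mathbf 1'\hat G^{-1}\mathbf 1}\Big)\hat\Theta'.
$$
Let $\hat\omega_i\ge0$ be the sandwich variance of $b_i$, and let $b_{-1}=(b_2,\dots,b_N)'$. Equations (11)–(13) of Wied (2026) give the statistic
$$
t_n=\frac{\hat\delta_1}{\big(\hat\omega_1+\sum_{j\ge2}\hat w_j^2\hat\omega_j+\hat V\big)^{1/2}},\qquad
\hat V=b_{-1}'\hat\Gamma\Big(\hat\Omega_1+\sum_{j\ge2}\hat w_j^2\hat\Omega_j\Big)\hat\Gamma'b_{-1}.
$$
Here $\hat V$ is the weight-estimation term. The corresponding statistic on the probability scale equals $t_n(1+o_p(1))$ whenever $b_1=O_p(1)$ and $\hat\delta_1=o_p(1)$.

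For a donor $j$, let $\hat\delta_j$ and $\hat\kappa_j$ be the effect and the pre-treatment error obtained by fitting $j$ with the other $J-1$ donors. The ratios
$$
\hat\rho_i=\hat\delta_i^2/\hat\kappa_i
$$
are the placebo statistics of Abadie et al. (2010). They play no part in computing $t_n$.

## 3 Asymptotic Theory

The letters $c,C$ denote positive constants that do not depend on $n$ or on the group. The symbol $\mathsf N$ denotes a standard normal variable independent of the other terms in the expression.

**Assumption 1 (Sampling).** Observations are i.i.d. within cells, cells are independent, and $cn\le n_{it}\le Cn$. The numbers $p$ and $T_0$ are fixed, and
$$
J\to\infty,\qquad m/J\to\infty,\qquad m\log n/\sqrt n\to0 .
$$

**Assumption 2 (DR regularity).** In every pre-treatment cell, $\|X\|\le C$ and $\mathbb EXX'\succeq cI$. The functions $\theta_{it}$ and their derivatives $\dot\theta_{it}$ are bounded by $C$, and the derivatives have a common modulus of continuity. Almost surely, $X'\dot\theta_{it}(y)\ge c$ on $[0,1]$.

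Let $D$ be the invertible $d\times d$ matrix that takes scaled differences along the grid:
$$
(Df)_1=f(y_1),\qquad (Df)_l=\sqrt m\,\{f(y_l)-f(y_{l-1})\}\quad(l\ge2).
$$
By Lemma A.1, the sampling error of $\sqrt nD\hat\theta_i$ has first-order variance of order one in every direction. Define
$$
r_n=\min_{\mathcal U}\Big\{\dim\mathcal U+\frac nJ\sum_{i=1}^N\operatorname{dist}(D\theta_i,\mathcal U)^2\Big\},
$$
where $\mathcal U$ ranges over linear subspaces of $\mathbb R^d$. This is the effective number of directions in which the groups' parameters stand out from sampling noise.

**Assumption 3 (Many donors).** $r_n/J\to0$.

**Assumption 4 (Diffuse balance).** There are nonrandom weights $w^*$ with $\mathbf 1'w^*=1$, $\|w^*\|\to0$ and
$$
\sqrt{n/J}\,\Big\|D\Big(\theta_1-\sum_{j\ge2}w_j^*\theta_j\Big)\Big\|\to0 .
$$

**Remark 3.1.** Assumption 3 holds if the $\theta_i$ lie in a space of dimension $o(J)$, however strong or weak the factors are. An example is a Gaussian location model with unit variance and separate coefficients in every cell. Theorem 3.4 treats infinite-dimensional heterogeneity. Under Assumption 3, all but $o(J)$ groups satisfy Assumption 4; this is shown before Lemma A.6. ◊

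Differences in the shape of the sampling covariances are measured by
$$
K=\limsup_n\max_{i,j}\operatorname{cond}\big(\Omega_i^{-1/2}\Omega_j\Omega_i^{-1/2}\big),
$$
where $\operatorname{cond}$ is the ratio of the largest to the smallest eigenvalue.

**Remark 3.2.** Assumptions 1 and 2 imply $K<\infty$. Suppose that $n_{it}=n_i$, that the groups share a covariate distribution in each period, and that $\max_{i,t\le T_0}\|\theta_{it}-\theta_{1t}\|_{C^1}\to0$ at any rate. Then $K=1$ by Lemma A.1(d). Thus $K=1$ allows unequal group sizes, and group differences far larger than sampling error. ◊

**Theorem 3.1 (The sandwich variance dominates a placebo variance).** *Let Assumptions 1–4 hold. There exist the following nonrandom objects: numbers $k_i\in[c,C]$; a set $\mathcal J$ of donors with $|\mathcal J|/J\to1$; and a symmetric $N\times N$ matrix $\Pi=(\pi_{ij})$ with entries in $[c/J,C/J]$ and row sums tending uniformly to one. They have these properties.*

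*(a) $\max_{j\in\mathcal J\cup\{1\}}|nJT_0\hat\kappa_j-k_j|\to_p0$, and*
$$
\max_j|\hat w_j|\to_p0,\qquad \sum_{j\notin\mathcal J}\hat w_j^2\to_p0,\qquad
\sum_{j\in\mathcal J}\hat w_j^2\,\frac{\hat\kappa_j}{\hat\kappa_1}\to_p1 .
$$

*(b) For every sequence of vectors $b$ independent of the pre-treatment samples,*
$$
\hat V\ \ge\ (1-o_p(1))\;\hat\kappa_1\sum_{j\in\mathcal J}\pi_{1j}\hat\rho_j . \tag{1}
$$

*(c) If $K=1$, then $\max_{i,j}|J\pi_{ij}-1|\to0$.*

Whenever the sum in (1) is positive, it follows that
$$
t_n^2\le(1+o_p(1))\,\frac{\hat\rho_1}{\sum_{j\in\mathcal J}\pi_{1j}\hat\rho_j}.
$$
So $t_n$ can be large only if the treated group is unusual among the placebos.

To state the resulting size bound, define
$$
\alpha_K(z)=\sup\Big\{\mathbb P\Big(\Big|\Xi+\frac{\mathsf N}{\sqrt{1+K}}\Big|>z\Big):\ \mathbb E\Xi^2\le K-\frac1{1+K}\Big\},
$$
where the supremum is over distributions of $\Xi$.

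**Theorem 3.2 (Size without parallel trends).** *Let Assumptions 1–3 hold. Suppose the treatment has no effect, and the treated group is drawn uniformly from the $N$ groups, independently of all samples. Then, for arbitrary post-treatment distributions and every $z>0$,*
$$
\limsup_n\mathbb P(|t_n|>z)\le\alpha_K(z).
$$
*For $K=1$, no smaller bound is valid.*

**Remark 3.3 (Numerical values).** The optimisation defining $\alpha_K$ is the one studied by Armstrong et al. (2022) for empirical Bayes intervals. Put $\psi(u)=\mathbb P(|u+\mathsf N|>\sqrt2z)$. Then
$$
\alpha_1(z)\le\psi(0)+\sup_{u>0}\frac{\psi(u)-\psi(0)}{u^2}.
$$
If the supremum is attained at some $u\ge1$, a distribution on $\{0,\pm u/\sqrt2\}$ gives equality. Numerically,
$$
\alpha_1(1.645)\approx0.109,\qquad \alpha_1(1.96)\approx0.0705,\qquad \alpha_1(2.31)<0.05 .
$$
When $K=1$, the critical value 2.31 therefore gives a valid 5% test against all shocks. ◊

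The next result keeps the treated group fixed and allows it to be selected on its pre-treatment parameters. Suppose that, without treatment,
$$
x'\theta_{it^*}(y)=\gamma_0+\gamma'D\theta_i+\tau_n\sigma_i\varepsilon_i,\qquad \|\gamma\|\le C,\quad c\le\sigma_i\le C. \tag{2}
$$
The $\varepsilon_i$ are i.i.d. from a fixed distribution with mean zero, variance one and a finite fourth moment. They are independent of the pre-treatment samples. The term $\gamma'D\theta_i$ can be, for example, a lagged index at a grid point.

**Theorem 3.3 (Limit distribution under group shocks).** *Let Assumptions 1–4 and (2) hold, with no treatment effect and $\tau_n\ge m\log n/\sqrt{nJ}$. Suppose that*
$$
\max_i|b_i-x'\theta_{it^*}(y)|=O_p\big(\sqrt{\log n/n}\big),\qquad \max_i\hat\omega_i=O_p(1/n). \tag{3}
$$
*For $h=1,2$, put $s_h=k_1\sum_j(\Pi^h)_{1j}\sigma_j^2/k_j$. Then (1) holds with equality, and*
$$
t_n=\frac{\sigma_1\varepsilon_1+\sqrt{s_1}\,\mathsf N}{\sqrt{s_1+s_2}}+o_p(1).
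$$
*If the largest and smallest values of $\sigma_i^2/k_i$ have ratio tending to one, then $t_n\to_d(\varepsilon_1+\mathsf N)/\sqrt2$. For Gaussian shocks this limit is $\mathcal N(0,1)$.*

Condition (3) holds if the post-treatment cells satisfy Assumption 2 with probability tending to one. The theorem covers shocks of fixed size, for which the ratio of shock variance to sampling variance diverges. In the Gaussian case just described, a variance formula that ignores the shocks is asymptotically exact.

**Remark 3.4 (Unequal group sizes).** In the setting of Remark 3.2, $k_i$ is asymptotically proportional to $1/n_i$. With Gaussian shocks of equal variance, $t_n$ is asymptotically normal with variance $(1+n_1/\bar n)/2$, where $\bar n$ is the mean group size. The test is conservative for a small treated group and liberal for a large one. Theorem 3.2 concerns the average over groups. ◊

**Remark 3.5 (Supremum test).** Take a fixed finite set of points $(y,x)$. Suppose the shock vectors are Gaussian with covariance $\tau_n^2k_i\Sigma_\varepsilon$, where $\Sigma_\varepsilon$ is positive definite. The proof of Theorem 3.3 applies to every linear combination. By the Cramér–Wold device and polarisation, the vector of effects is asymptotically normal and the sandwich matrix estimates its covariance. The simulated supremum test on these points then has exact asymptotic size. ◊

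### 3.1 Few Donors and Ridge Regularisation

Call a sequence of designs *$s$-smooth*, for an integer $s\ge2$, if the pre-treatment functions $\theta_{it}$ are bounded in the Sobolev space $W^{s,2}[0,1]$. The ridge version of $t_n$ replaces $\hat G$ by $\hat G+\eta_nI$, both in the weights and in $\hat\Gamma$.

**Theorem 3.4 (Limits of the robustness).** *Let Assumption 1 hold.*

*(a) Every $s$-smooth design has $r_n\le Cn^{1/(2s-1)}$. Hence Assumption 3 holds if $J/n^{1/(2s-1)}\to\infty$.*

*(b) If $J/n^{1/(2s-1)}\to0$, there is an $s$-smooth design satisfying Assumption 2, with $K=1$ and no treatment effect, in which $|t_n|\to_p\infty$.*

*(c) If $nJ\eta_n\to\infty$, there is a design satisfying Assumptions 2–4, with $K=1$ and no treatment effect, in which the ridge version of $|t_n|$ tends to infinity in probability.*

*Parts (b) and (c) hold for a fixed and for a randomly drawn treated group.*

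The total sample size is of order $nJ$. Part (c) therefore applies to every penalty of larger order than its reciprocal. This includes penalties that are negligible in the fixed-$J$ theory.

## 4 The New Jersey Study Revisited

This section uses only figures reported by Wied (2026), and the comparison is informal. His study of the 1992 minimum wage increase has $J=42$ and $d=384$. Twenty weights are negative, and the squares of the five largest already sum to 0.64. The weight-estimation term makes up 40–60% of the pointwise variance. These features are consistent with weights that partly fit sampling noise. The two largest weights are near one half, however, so our limit is at best a rough guide.

The study also reports that ridge weights narrow the bands by about a third. By Theorem 3.4(c), such narrowing need not reflect an equal gain in accuracy, since it removes the term that protects against state-by-year shocks. Remark 3.4 gives a further reason for caution: New Jersey's cells are about 1.8 times the average size.

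## 5 Conclusion

With enough donors, the sandwich variance of the DR synthetic control estimator contains a placebo variance. This protects the test against group-level shocks that the formula never models. The protection comes from unpenalised weights fitted to locally Brownian noise, and it disappears with too few donors or with ridge regularisation.

The results are asymptotic. They require a conditional density on the threshold range and $J=o(\sqrt n/\log n)$. The distribution-free size bound concerns one contrast at a time, and we have proved it sharp only for $K=1$. Outcomes with mass points and supremum tests over a growing grid remain open.

## Appendix A: Technical Lemmas

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The orthogonal projection onto a subspace $\mathcal S$ is $\mathrm{pr}_{\mathcal S}$. Limits hold along arbitrary nonrandom sequences of admissible indices, vectors and matrices, so the probability bounds are uniform in these. Assumptions 1 and 2 are in force throughout.

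Put
$$
A=\frac m{J^2}DD',\quad \hat Z_i=\sqrt{\frac nJ}\,D\hat\theta_i,\quad \mu_i=\sqrt{\frac nJ}\,D\theta_i,\quad B_i=nD\Omega_iD',\quad \hat B_i=nD\hat\Omega_iD'.
$$
The matrices $\hat Z$ and $\mu$ have these $N$ columns. Since
$$
a'\hat Z'A^{-1}\hat Za=\frac{nJ}m\Big\|\sum_ia_i\hat\theta_i\Big\|^2,
$$
the weights solve a least-squares problem in the metric $A^{-1}$.

For each of the $pT_0$ coordinates, $mD'D$ is $m^2$ times the Laplacian of a path, plus $me_1e_1'$. The Laplacian has eigenvalues $4\sin^2(\pi k/2m)$ for $0\le k<m$. Also $\|f\|^2\le2m\|Df\|^2$. By interlacing, the $k$th smallest eigenvalue of $A$ is of order $k^2/J^2$. Hence
$$
\operatorname{tr}(I+A)^{-1}\asymp\operatorname{tr}(I+A)^{-2}\asymp J,\qquad \|A\|\le Cm^2/J^2. \tag{A.1}
$$
Let $\mathcal V_k$ be the span of the first $k$ eigenvectors of $A$.

**Lemma A.1 (DR estimators).** *The following hold uniformly in $i$.*

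*(a) $cI\preceq B_i\preceq CI$. Up to a matrix of norm $o(1)$ and a matrix of bounded Frobenius norm, $B_i$ is block diagonal over the grid, with blocks $\Sigma_i(y_l)$. The functions $\Sigma_i$ are equicontinuous and satisfy $cI\preceq\Sigma_i\preceq CI$.*

*(b) $\max_i\|\hat B_i-B_i\|\to_p0$.*

*(c) On an extended probability space, $\hat Z_i=\mu_i+W_i+\xi_i$ with $W_i\sim\mathcal N(0,B_i/J)$, $\|\xi\|_F\to_p0$ and $\sqrt J\|\xi_i\|\to_p0$. The pairs (pre-treatment sample of group $i$, $W_i$) are independent of each other and of the post-treatment data.*

*(d) Under the conditions of Remark 3.2, $\|n_iB_i-n_1B_1\|=o(n)$.*

*Proof.* Work in one cell and omit its indices. Call $\{Y\le y_1\}$ bin 1, $\{y_{l-1}<Y\le y_l\}$ bin $l$, and $\{Y>1\}$ bin $m+1$. Given $X$, the two outer bins have probability at least $c$, and the others have probability of order $1/m$. The function $g$ is bounded and Lipschitz in $y$, and $\mathbb Egg'\succeq cI$.

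(a) We have $D\varphi=\zeta+\varrho$ with $\|\varrho\|\le C$, where $\zeta_1=0$ and
$$
\zeta_l=\sqrt m\,g(y_l,X)\,1\{Y\in\text{bin }l\}\qquad(l\ge2).
$$
In particular, $\|D\varphi\|\le C\sqrt m$. The matrix $\mathbb E\zeta\zeta'$ is block diagonal. For $l\ge2$, its block is $\mathbb E[gg'(y_l,X)f(y_l\mid X)]+o(1)$, where $f$ is the conditional density. Moreover,
$$
\|\mathbb E\zeta\varrho'\|_F^2\le\|\mathbb E\zeta\zeta'\|\,\mathbb E\|\varrho\|^2\le C,\qquad \|\mathbb E\varrho\varrho'\|_F\le C .
$$
This proves everything except the lower bound on $B_i$.

For that bound, fix $u$, and put $s_1=u_1$ and $s_l=\sqrt m\,u_l$ for $l\ge2$. Given $X$, the variable $u'D\varphi$ is the centred version of a variable $H$. This variable is zero on bin $m+1$, and on bin $j\le m$ it equals
$$
H_j=s_j'g(y_j,X)+\sum_{l>j}s_l'\{g(y_l,X)-g(y_{l-1},X)\}.
$$
By Cauchy–Schwarz, $\operatorname{Var}(H\mid X)\ge\mathbb P(H=0\mid X)\,\mathbb E(H^2\mid X)$. Therefore
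$$
\mathbb E(u'D\varphi)^2\ge c\Big(\mathbb EH_1^2+\frac1m\sum_{j\ge2}\mathbb EH_j^2\Big).
$$
Also $\|s_j\|\le C\|H_j\|_{L^2}+Cm^{-1}\sum_{l>j}\|s_l\|$. The discrete Gronwall inequality gives $\|s_j\|\le C\|H_j\|_{L^2}+Cm^{-1}\sum_{l>j}\|H_l\|_{L^2}$. Thus the last display is at least $c\|u\|^2$.

(b) There are at most $Cn$ binary regressions. By Hoeffding's inequality, with probability tending to one, all average scores and Hessians at the true values are within $C\sqrt{\log n/n}$ of their means. The log-likelihoods are concave, with locally bounded third derivatives. On this event, Taylor expansion shows that all estimation errors are $O(\sqrt{\log n/n})$. It also shows that they differ from the sample means of $\varphi(y_l)$ by $O(\log n/n)$.

The estimated influence functions therefore satisfy $\|D(\hat\varphi-\varphi)\|\le Cm\sqrt{\log n/n}\to0$. The matrices $(D\varphi)(D\varphi)'$ have norm at most $Cm$ and a mean of bounded norm. By the matrix Bernstein inequality (Tropp, 2012), their sample means are within $O_p(\sqrt{m\log n/n})$ of their expectations, simultaneously over cells.

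(c) Theorem 1.1 of Zhai (2018) concerns a normalised sum of $n$ i.i.d. centred vectors in $\mathbb R^q$ with norm at most $\beta$. It gives a coupling with a Gaussian vector of the same covariance whose $L^2$ error is at most $5\sqrt q\,\beta(1+\log n)/\sqrt n$. Apply it to $D\varphi$, independently in each cell. The error is $O(m\log n/\sqrt n)$. The Taylor remainder from (b), multiplied by $\sqrt nD$, has the same order. Divide by $\sqrt J$.

(d) The laws of $(X,\text{bin})$ in groups $i$ and 1 have a density ratio tending uniformly to one. The differences of $g$ and of $F$ tend to zero in $C^1$. The decomposition in (a), applied to $D(\varphi_{it}-\varphi_{1t})$, shows that its second-moment matrix has norm $o(1)$. ∎

The next lemma is where the Brownian structure produces the constant.

**Lemma A.2 (The factor one half).** *Let $0\le p_j\le C$ with $\sum_jp_j\ge cJ$. Put $\bar B=J^{-1}\sum_jp_jB_j$ and $R=(A+\bar B)^{-1}$. Then, uniformly in $i$,*
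$$
\operatorname{tr}(B_iR\bar BR)=\tfrac12\operatorname{tr}(B_iR)+o(J).
$$

*Proof.* Cut the grid into a fixed number $q$ of nearly equal intervals. Replace each $B_j$ by the block diagonal matrix obtained by freezing $\Sigma_j$ on each interval. By Lemma A.1(a), the resolvent identity and (A.1), both traces change by at most $(\epsilon_q+o(1))J+O(\sqrt J)$, where $\epsilon_q\to0$ as $q\to\infty$.

Next replace $A$ by $(m/J)^2$ times the periodic second-difference matrix on each interval. This changes $A$ by rank $O(q)$. Both resolvents are bounded, so the traces change by $O(q)$.

On an interval with $m_0$ points, the new $A$ has eigenvalues $\omega_k^2$, where
$$
\omega_k=(2m/J)\sin(\pi k/m_0),\qquad -m_0/2<k\le m_0/2 .
$$
Diagonalise the frozen block of $\bar B$. An eigenvalue $\beta\in[c,C]$ contributes to the two traces the same bounded multiple of
$$
\sum_k\frac{\beta}{(\omega_k^2+\beta)^2}\qquad\text{and}\qquad\sum_k\frac1{\omega_k^2+\beta}.
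$$
We have $m/J\to\infty$ and $|\omega_k|\ge cq|k|/J$. By dominated convergence, these sums multiplied by $2\pi q/J$ tend to the corresponding integrals over $\mathbb R$, uniformly in $\beta$. The integrals are $\pi/(2\sqrt\beta)$ and $\pi/\sqrt\beta$. Finally let $q\to\infty$. ∎

**Lemma A.3 (Shifted Gaussian matrices).** *There is $\epsilon>0$ with the following property. If $G$ is a $q\times k$ standard Gaussian matrix with $q\ge2k$, and $F$ is any fixed matrix of that size, then*
$$
\mathbb P\{\sigma_{\min}(F+G)\le\epsilon\sqrt q\}\le2e^{-q/2}.
$$

*Proof.* Except with probability $e^{-q/2}$, we have $\|G\|\le3\sqrt q$. A unit vector $a$ with $\|(F+G)a\|\le\epsilon\sqrt q$ then satisfies $\|Fa\|\le4\sqrt q$. The set of unit vectors satisfying this last inequality has an $\epsilon$-net of at most $(11/\epsilon)^k$ points in the norm $\|a\|+\|Fa\|/\sqrt q$. Some point of the net must have $\|(F+G)a\|\le4\epsilon\sqrt q$. For a fixed point, bounding the Gaussian density by its maximum shows that this has probability at most $(7\epsilon)^q$. The union bound is $(539\epsilon)^{q/2}$. Take $\epsilon$ small. ∎

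From now on, Assumption 3 also holds. In terms of singular values, $r_n=\sum_k\min\{1,\sigma_k(\mu)^2\}$. Let $M$ retain the singular values of $\mu$ above $(r_n/J)^{1/4}$. Then $r=\operatorname{rank}M=o(J)$ and $\|\mu-M\|\to0$. The Gaussian matrix $Z=M+W$ thus satisfies $\|\hat Z-Z\|\to_p0$.

Let $\mathcal S_0=\{a\in\mathbb R^N:\mathbf 1'a=0\}$, and let $\mathcal S_i=\{a\in\mathcal S_0:a_i=0\}$ for $i\ge1$. Let $P^i$ be the inverse of the compression of $Z'A^{-1}Z$ to $\mathcal S_i$, extended by zero. Put
$$
U^i=A^{-1}ZP^i,\qquad Q^i=A^{-1}-A^{-1}ZP^iZ'A^{-1},\qquad
\mathcal G^i=\begin{pmatrix}Q^i&U^i\\U^{i\prime}&-P^i\end{pmatrix}.
$$
We omit the superscript 0, write $U_j$ for the $j$th column of $U$, and use hats when $Z$ is replaced by $\hat Z$.

The matrix $\mathcal G^i$ inverts the compression of $\mathcal L=\begin{pmatrix}A&Z\\Z'&0\end{pmatrix}$ to $\mathbb R^d\oplus\mathcal S_i$. With any common superscript,
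$$
AQ+ZU'=I,\qquad AU=ZP,\qquad U'AU=P,\qquad 0\preceq Q\preceq A^{-1}. \tag{A.2}
$$
For two values $Z,\tilde Z$, and with $\mathbf e_i=(0,e_i)$,
$$
\mathcal G^i-\tilde{\mathcal G}^i=\mathcal G^i(\tilde{\mathcal L}-\mathcal L)\tilde{\mathcal G}^i,\qquad
\mathcal G^i=\mathcal G+\mathcal G\mathbf e_i\mathbf e_i'\mathcal G/P_{ii}. \tag{A.3}
$$

Fitting group $i$ with all other groups means minimising $a'\hat Z'A^{-1}\hat Za$ over $a\in\mathcal S_0$ with $a_i=1$. The weights, the minimum and the estimated effect are therefore
$$
\hat w^i_j=-\hat P_{ij}/\hat P_{ii}\ \ (j\ne i),\qquad 1/\hat P_{ii},\qquad (\hat Pb)_i/\hat P_{ii}. \tag{A.4}
$$
We set $\hat w^i_i=0$. The minimum is $nJT_0$ times the pre-treatment mean squared error. The placebo fits of Section 2.3 obey the same formulas with $\hat P^1$.

**Lemma A.4 (Stability).** *For a large constant $C_0$, the open set*
$$
\mathcal E=\Big\{W:\ \max_{0\le i\le N}\|\mathcal G^i\|<C_0,\ \ \|(I+A)^{-1/2}W\|<C_0\Big\}
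$$
*has probability at least $1-Ce^{-cJ}$. On $\mathcal E$,*
$$
\operatorname{tr}P\ge cJ,\qquad \operatorname{tr}Q^i\le CJ,\qquad \|(I+A)^{1/2}U^i\|+\|(I+A)^{1/2}(Q^i)^{1/2}\|\le C. \tag{A.5}
$$
*Moreover, $\max_i\|\hat{\mathcal G}^i-\mathcal G^i\|\to_p0$, and (A.5) holds with hats with probability tending to one.*

*Proof.* For a fixed unit vector $a$, (A.1) shows that $\|(I+A)^{-1/2}Wa\|$ has bounded mean. It exceeds its mean by $u$ with probability at most $e^{-cJu^2}$. A $1/2$-net of $5^N$ points gives $\|(I+A)^{-1/2}W\|\le C$, except with probability $e^{-cJ}$.

Since $B_j\succeq cI$, the matrix $W$ is distributed as $\sqrt{c/J}$ times a standard Gaussian matrix plus an independent matrix. So Lemma A.3 applies conditionally. Applied to $\mathrm{pr}_{\mathcal V_{2N}}Z$, it gives
$$
\|a\|\le C\|(I+A)^{-1/2}Za\|\qquad\text{for all }a. \tag{A.6}
$$
Apply it also to $\mathrm{pr}_{\mathcal S_i\cap\ker M}W'$ restricted to $\mathcal V_{\lfloor J/4\rfloor}$, noting that $\dim(\mathcal S_i\cap\ker M)\ge J/2$. The component $v_2$ of a vector $v$ orthogonal to $\mathcal V_{\lfloor J/4\rfloor}$ satisfies $\|v_2\|+\|W'v_2\|\le C\|A^{1/2}v\|$. We obtain
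$$
\|v\|\le C\big(\|A^{1/2}v\|+\|\mathrm{pr}_{\mathcal S_i\cap\ker M}W'v\|\big)\qquad\text{for all }v\text{ and }i. \tag{A.7}
$$

Now let $a\in\mathcal S_i$, $Av+Za=f$ and $\mathrm{pr}_{\mathcal S_i}Z'v=h$. Then $\|A^{1/2}v\|^2=v'f-a'h$. By (A.6) and (A.7),
$$
\|(v,a)\|\le C\|(f,h)\|+C\|(v,a)\|^{1/2}\|(f,h)\|^{1/2}.
$$
Hence $\mathcal G^i$ exists and is bounded.

The vectors $a\in\mathcal S_0\cap\ker M$ with $Wa\perp\mathcal V_{\lfloor J/4\rfloor}$ form a space of dimension at least $J/2$. On it, $a'Z'A^{-1}Za\le C\|a\|^2$. This gives $\operatorname{tr}P\ge cJ$. The last bound in (A.5) follows from (A.2). It implies $Q^i\preceq C(I+A)^{-1}$, and hence the bound on $\operatorname{tr}Q^i$. The statements with hats follow from $\|\hat Z-Z\|\to_p0$, (A.2) and (A.3). ∎

Define
$$
p_j=\mathbb E(P_{jj}\mid\mathcal E),\qquad \bar B=\frac1J\sum_jp_jB_j,\qquad R=(A+\bar B)^{-1}.
$$
Lemma A.2 applies to these. We have $\|R\|\le C$ and $\operatorname{tr}R\asymp\operatorname{tr}R^2\asymp J$.

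We use two Gaussian tools. First, a bounded $C$-Lipschitz function on $\mathcal E$ extends to all $W$ with the same bounds, by Kirszbraun's theorem. Scalar functions of this kind deviate from their means by $u$ with probability at most $2e^{-cJu^2}$. By (A.3), this applies to $P_{jj}$, to $U_j'B_iU_j$, and to $J^{-1}\operatorname{tr}(FQ)$ for bounded $F$. For the last of these, note that $Q-\tilde Q$ has rank at most $2N$.

Second, let $f=(f_1,\dots,f_N)$ be a Lipschitz function of $W$ with $f_j\in\mathbb R^d$. Write $\nabla_j$ for the Jacobian with respect to $W_j$, and put
$$
\mathcal D(f)=\sum_jW_j'f_j-\frac1J\sum_j\operatorname{tr}(B_j\nabla_jf_j).
$$
Stein's formula gives $\mathbb E\mathcal D(f)=0$. For standard Gaussian $z$ and Lipschitz $f$, Theorem 2.1 of Bellec and Zhang (2021) gives $\mathbb E(z'f-\operatorname{div}f)^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2$. After rescaling,
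$$
\mathbb E\mathcal D(f)^2\le CJ^{-1}\mathbb E\|f\|_F^2+CJ^{-2}\mathbb E\|\nabla f\|_F^2. \tag{A.8}
$$

**Lemma A.5 (Quadratic forms).** *Let $F$ be nonrandom with $\|F\|\le C$, and let $0\le i\le N$.*

*(a) $\max_j|P_{jj}-p_j|\to_p0$ and $J^{-1}\operatorname{tr}\{F(Q^i-R)\}\to_p0$. The second limit holds simultaneously for any $N$ such matrices $F$.*

*(b) If $F\succeq0$, there is a nonrandom $F^\circ$ with $0\preceq F^\circ\preceq F$ and $\operatorname{rank}(F-F^\circ)\le r$ such that the following holds. For nonrandom $b$, with $v=U^ib$ and $a=-P^ib$,*
$$
v'F^\circ v=\frac1J\sum_ja_j^2\operatorname{tr}(B_jRFR)+o_p(1)\,(\|v\|^2+\|a\|^2).
$$

*(c) If $F\succeq cI$, then $\hat v=\hat U^ib$ and $\hat a=-\hat P^ib$ satisfy*
$$
\hat v'F\hat v\ge(1-o_p(1))\,\frac1J\sum_j\hat a_j^2\operatorname{tr}(B_jRFR).
$$
*In particular, $\|\hat a\|\le C\|\hat v\|$ with probability tending to one.*

*Proof.* By (A.3), the derivative of $(v,a)=\mathcal G^i(0,b)$ with respect to $W_j$, in direction $h$, is
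$$
\dot v=-a_jQ^ih-(v'h)U^i_j,\qquad \dot a=-a_jU^{i\prime}h+(v'h)P^ie_j. \tag{A.9}
$$

(a) The first limit follows from concentration. Since $\mathcal G^i-\mathcal G$ is bounded and has rank one, it suffices to prove the second for $i=0$. Multiply $F$ on the left by the projection onto the orthogonal complement of the range of $RM$. This changes both traces by $O(r)$. We may therefore assume that $L=RF$ satisfies $M'L=0$.

The first identity in (A.2) now gives
$$
\operatorname{tr}(ALQ)+\sum_jW_j'LU_j=\operatorname{tr}L .
$$
By (A.9) with $b=e_j$, we have $\nabla_jU_j=P_{jj}Q-U_jU_j'$ on $\mathcal E$. Apply Stein's formula to $f_j=LU_j$, extending each $U_j$ separately. The complement of $\mathcal E$ contributes $o(1)$, because $\|L\|_1\le CJ$ and $\mathbb E\|L'W_j\|^2\le C$. The terms $U_jU_j'$ contribute $O(1)$. Replacing $P_{jj}$ by $p_j$ costs $O(\sqrt J)$. Hence
$$
\mathbb E\big[\operatorname{tr}\{(A+\bar B)LQ\}\mid\mathcal E\big]=\operatorname{tr}L+o(J).
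$$
Since $(A+\bar B)L=F$, concentration and a union bound finish the proof.

(b) Put $F^\circ=F^{1/2}\mathrm{pr}_{\mathcal T}F^{1/2}$, where $\mathcal T$ is the orthogonal complement of the range of $F^{1/2}RM$. Then $L=RF^\circ$ satisfies $M'L=0$ and $\|L\|_F^2\le CJ$.

If $\mathrm{pr}_{\mathcal S_i}b=0$, there is nothing to prove. Otherwise, normalise $(v,a)$ to unit length. By (A.3), the normalised vector is $2C_0$-Lipschitz on $\mathcal E$, whatever $b$ is. Extend it, and take $f_j=a_jLv$. Then $\|f\|_F\le C$ and
$$
\|\nabla f\|_F^2\le C(\|L\|_F^2+N)\le CJ .
$$
So $\mathcal D(f)=O_p(J^{-1/2})$ by (A.8).

On $\mathcal E$, the relations $Av+Za=0$ and $M'L=0$ give $\sum_jW_j'f_j=-v'ALv$. Normalisation adds to (A.9) the vector $(v,a)$ times a bounded linear form in $h$. Consequently,
$$
\nabla_jf_j=P^i_{jj}Lvv'-a_j^2LQ^i+E_j,
$$
where $E_j$ is a sum of three rank-one matrices of norm at most $C|a_j|$. Since $J^{-1}\sum_j|a_j|\to0$,
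$$
v'\Big(A+\frac1J\sum_jP^i_{jj}B_j\Big)Lv=\frac1J\sum_ja_j^2\operatorname{tr}(B_jLQ^i)+o_p(1).
$$
By (a) and $\|P-P^i\|_1\le C$, the left side is $v'F^\circ v+o_p(1)$. On the right, use (a) to replace $Q^i$ by $R$. Then use $r=o(J)$ to replace $F^\circ$ by $F$.

(c) By (A.3), $\|(\hat v,\hat a)-(v,a)\|=o_p(1)\|(v,a)\|$. So (b) holds with hats. We have $F\succeq F^\circ$, $\hat v'F\hat v\asymp\|\hat v\|^2$ and $\operatorname{tr}(B_jRFR)\asymp J$. The error term can therefore be absorbed into the two sides. ∎

Call group $i$ *regular* if some $w^*\in\mathbb R^N$ with $w^*_i=0$ and $\mathbf 1'w^*=1$ satisfies
$$
\|w^*\|+\|\mu_i-\mu w^*\|\le\epsilon_n .
$$
If $\epsilon_n\to0$ slowly enough, all but $o(J)$ groups are regular. To see this, let $O=\mathrm{pr}_{\mathcal S_0\cap\ker M}$ and $h_i=1-O_{ii}$, so that $\sum_ih_i\le r+1$. The vector $w^*=e_i-Oe_i/(1-h_i)$ has squared norm $h_i/(1-h_i)$ and satisfies $M(e_i-w^*)=0$. Finally, $\|\mu-M\|\to0$. Under Assumption 4, we choose $\epsilon_n$ so that group 1 is also regular.

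The objects in Theorem 3.1 are the set $\mathcal J$ of regular donors and
$$
k_i=\frac{\operatorname{tr}(B_iR)}J,\qquad S_{ij}=\frac{\operatorname{tr}(B_iRB_jR)}{J^2k_ik_j},\qquad \Pi=S+S^2+S^3+\cdots.
$$
Here $k_i\asymp1$, and $S$ is symmetric with entries of order $1/J$. Define also the random matrix $\Phi$ with entries
$$
\Phi_{ij}=\frac{k_j\,U_j'B_iU_j}{Jk_i}.
$$

**Lemma A.6 (Weights).**

*(a) $p_ik_i\to1$ uniformly over regular $i$. The row sums of $S$ tend uniformly to $1/2$. Hence $\Pi$ has the properties stated in Theorem 3.1, and $S+\Pi S=\Pi$.*

*(b) $\max_i\sum_j|\Phi_{ij}-\pi_{ij}|\to_p0$.*

*(c) For regular $i$, $\|\hat w^i-\hat U^{i\prime}W_i\|\to_p0$ and $\max_j|\hat w_j^i|\to_p0$. If $\chi\in[-1,1]^N$ depends only on the samples of the other groups, then*
$$
\sum_j\chi_j(\hat w^i_j)^2\,k_j/k_i=(\Pi\chi)_i+o_p(1).
$$

*Proof.* Let $i$ be regular. Then $\hat Z_i-\hat Zw^*=W_i+e$, where
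$$
e=(\mu_i-\mu w^*)-Ww^*+\xi(e_i-w^*)
$$
satisfies $\|(I+A)^{-1/2}e\|\to_p0$. Least squares gives
$$
\hat w^i=w^*+\hat U^{i\prime}(W_i+e),\qquad 1/\hat P_{ii}=(W_i+e)'\hat Q^i(W_i+e).
$$
By (A.5), the contributions of $w^*$ and $e$ are $o_p(1)$.

The matrices $\hat U^i$ and $\hat Q^i$ are independent of $W_i$. Conditionally on them, $W_i'\hat Q^iW_i$ has variance $O_p(1/J)$ and mean $J^{-1}\operatorname{tr}(B_i\hat Q^i)$. The difference $\hat Q^i-Q^i$ has rank at most $2N$ and norm $o_p(1)$. By Lemma A.5(a), the mean is thus $k_i+o_p(1)$. Hence $p_ik_i\to1$.

It follows that $J^{-1}\sum_jB_j/k_j=\bar B+o(1)$ in norm. Lemma A.2 then gives
$$
\sum_jS_{ij}=\frac{\operatorname{tr}(B_iR\bar BR)}{Jk_i}+o(1)=\frac12+o(1)
$$
for every $i$. This proves (a).

Conditionally on the other groups, $\hat U^{i\prime}W_i$ is centred Gaussian with covariance of norm $O_p(1/J)$. Its largest entry is therefore $O_p(\sqrt{\log J/J})$. Its bounded diagonal quadratic forms have variance $O_p(1/J)$. Since $\|\hat U^i-U\|_F^2=o_p(J)$, we obtain (c) with $\Phi$ in place of $\Pi$. By (A.4), this implies, for regular $l$ and nonrandom $\chi\in[-1,1]^N$,
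$$
k_l\sum_jP_{lj}^2k_j\chi_j=\chi_l+(\Phi\chi)_l+o_p(1). \tag{A.10}
$$

It remains to prove (b). Apply Lemma A.5(b) to $\mathcal G$, with $b=e_j$ and $F=B_i$. Multiply by $\chi_jk_j/(Jk_i)$ and sum over $j$. The errors are bounded on $\mathcal E$, so their average is $o_p(1)$. Replacing $B_i^\circ$ by $B_i$ costs $O(r/J)$. Thus
$$
(\Phi\chi)_i=\sum_lS_{il}\,k_l\sum_jP_{lj}^2k_j\chi_j+o_p(1)=(S\chi+S\Phi\chi)_i+o_p(1).
$$
The second equality uses (A.10) and the fact that only $o(J)$ groups are not regular.

Take expectations given $\mathcal E$, and then suprema over $i$ and $\chi$. For $\bar\Phi=\mathbb E(\Phi\mid\mathcal E)$, this gives $\bar\Phi=S+S\bar\Phi+o(1)$ in the maximum row-sum norm. In that norm $\|S\|\to1/2$, so $\bar\Phi=\Pi+o(1)$. Concentration gives $J\max_{i,j}|\Phi_{ij}-\bar\Phi_{ij}|\to_p0$, which proves (b) and completes (c). ∎

## Appendix B: Proofs

We condition on $b$ unless stated otherwise. Let $\hat V_i$ be the weight-estimation term when group $i$ is treated, and put
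$$
\hat v^i=\hat U^ib,\qquad q^i_j=\frac{\hat v^{i\prime}B_j\hat v^i}{Jk_j}.
$$
All the $q^i_j$ are of order $\|\hat v^i\|^2/J$. The derivative of $\hat w^i$ with respect to $\hat Z_i$ is $\hat U^{i\prime}$. For regular $i$, Lemma A.1(b) and Lemma A.6(c), with $\chi_j=q^i_j/\max_lq^i_l$, therefore give
$$
\hat V_i=\frac1J\hat v^{i\prime}\Big(\hat B_i+\sum_j(\hat w^i_j)^2\hat B_j\Big)\hat v^i=(1+o_p(1))\bar V_i,\qquad
\bar V_i=k_i\Big(q^i_i+\sum_j\pi_{ij}q^i_j\Big). \tag{B.1}
$$

**Proof of Theorem 3.1.** (a) By (A.3) and (A.4), $\hat P^1_{jj}=\hat P_{jj}-\hat P_{11}\hat w_j^2$. Lemmas A.4–A.6 show that $k_1\hat P_{11}\to_p1$ and
$$
\max_{j\in\mathcal J}|k_j\hat P^1_{jj}-1|\to_p0 .
$$
By (A.4), this is the claim about $\hat\kappa_j$. The other claims follow from Lemma A.6(c), taking for $\chi$ the indicators of $\mathcal J$ and of its complement.

(b) Put $F=B_1/k_1+\sum_j\pi_{1j}B_j/k_j$. Then $\bar V_1=k_1\hat v^{1\prime}F\hat v^1/J$, and
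$$
\operatorname{tr}(B_lRFR)=J^2k_l(S+\Pi S)_{1l}=J^2k_l\pi_{1l}.
$$
By (B.1) and Lemma A.5(c), with $\hat a=-\hat P^1b$,
$$
\hat V\ge(1-o_p(1))\,k_1\sum_l\pi_{1l}k_l\hat a_l^2 .
$$
By (A.4), uniformly over $l\in\mathcal J$,
$$
\hat\kappa_1\hat\rho_l=\frac{\hat a_l^2}{\hat P_{11}\hat P^1_{ll}}=(1+o_p(1))\,k_1k_l\hat a_l^2 . \tag{B.2}
$$
This proves (1).

(c) If $K=1$, then $\|B_i/k_i-B_j/k_j\|\to0$ uniformly. The entries of $S$ are then asymptotically equal, so $JS_{ij}\to1/2$ uniformly. Now use $\Pi=S+\Pi S$. ∎

**Proof of Theorem 3.2.** Let $\iota$ be the treated group. It is regular with probability tending to one. If $b$ is a constant vector, the estimated effect is zero and the test does not reject. Assume otherwise. Let $t^\dagger$ be the estimated effect divided by $\hat V_\iota^{1/2}$, so that $|t_n|\le|t^\dagger|$.

*Step 1: a second-moment bound.* Put
$$
\hat v=\hat Ub,\qquad \hat a=-\hat Pb,\qquad q_j=\frac{\hat v'B_j\hat v}{Jk_j},\qquad \bar q=\frac1N\sum_jq_j .
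$$
These do not depend on $\iota$. By (A.3), $\|\hat v^\iota-\hat v\|=O_p(|\hat a_\iota|)$. Given the samples, $\hat a_\iota^2$ has mean $\|\hat a\|^2/N$. Since $\|\hat a\|\le C\|\hat v\|$ with probability tending to one, $q_j^\iota=(1+o_p(1))q_j$ uniformly in $j$.

The definition of $K$ gives $q_i/q_j\le K+o(1)$ for all $i,j$. Lemma A.5(c) with $F=N^{-1}\sum_jB_j/k_j$, together with the row sums of $S$, gives
$$
2\bar q\ge(1-o_p(1))\,\frac1N\sum_lk_l\hat a_l^2 .
$$
By (A.4), the estimated effect is $-(1+o_p(1))k_\iota\hat a_\iota$. Combining these facts with (B.1),
$$
(t^\dagger)^2\le(K+o_p(1))\,\frac{k_\iota\hat a_\iota^2}{N^{-1}\sum_lk_l\hat a_l^2}.
$$
The fraction has mean one. So $t^\dagger$ is tight, and each of its limits in distribution has second moment at most $K$.

*Step 2: a Gaussian component.* The weights $\hat w^i$ are affine in $\hat Z_i$. Hence the estimated effect for group $i$ equals
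$$
\beta_i-\hat v^{i\prime}(W_i+\xi_i),
$$
where $\beta_i$, $\hat v^i$ and $\bar V_i$ depend only on $b$ and on the other groups. By Lemma A.1(c), $\hat v^{i\prime}\xi_i=o_p(\bar V_i^{1/2})$. Using tightness,
$$
t^\dagger=\frac{\beta_\iota-\hat v^{\iota\prime}W_\iota}{\bar V_\iota^{1/2}}+o_p(1).
$$
Given $\iota$ and the other groups, the fraction is normal with variance
$$
\frac{q^\iota_\iota}{q^\iota_\iota+\sum_j\pi_{\iota j}q^\iota_j}\ge\frac1{1+K}-o(1).
$$
Every limit of $t^\dagger$ is therefore distributed as $\Xi+\mathsf N/\sqrt{1+K}$, with independent terms. Step 1 gives $\mathbb E\Xi^2\le K-1/(1+K)$. Such limits are continuous distributions, so the size bound follows by passing to subsequences.

*Step 3: sharpness.* Take identical pre-treatment cells with an intercept. After treatment, shift the intercepts by i.i.d. bounded symmetric variables $\varepsilon_i$ of variance one. Theorem 3.3, whose proof does not use the present theorem, gives $t_n\to_d(\varepsilon_1+\mathsf N)/\sqrt2$. The supremum defining $\alpha_1$ is unchanged by symmetrising $\Xi$. Every symmetric law with variance at most one is a weak limit of bounded symmetric laws with variance one. Thus the limiting rejection probability can be arbitrarily close to $\alpha_1(z)$. ∎

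**Proof of Theorem 3.3.** We no longer condition on $b$. Write $b=\bar b+u+\nu$, where
$$
\bar b=\gamma_0\mathbf 1+\sqrt{J/n}\,\mu'\gamma,\qquad u_i=\tau_n\sigma_i\varepsilon_i .
$$
By (3), $\|\nu\|=O_p(\sqrt{J\log n/n})=o_p(\tau_n)$. Also $\hat\omega_1+\sum_j\hat w_j^2\hat\omega_j=o_p(\tau_n^2)$.

We first show that $\bar b$ is negligible. By (A.1) and Lemma A.4, $\|\hat Z-\mu\|=O_p(m/J)$. By (A.2) and (A.5), the matrices $\hat U^i\hat Z'=I-\hat Q^iA$ and $\hat P^i\hat Z'=\hat U^{i\prime}A$ also have norm $O_p(m/J)$. Both $\hat U^i$ and $\hat P^i$ annihilate $\mathbf 1$. Hence, for $i=0,1$,
$$
\|\hat U^i\bar b\|+\|\hat P^i\bar b\|=O_p\big(m/\sqrt{nJ}\big)=o_p(\tau_n).
$$
We may thus replace $b$ by $u$ in the estimated effect, in (B.1) and in (B.2).

If $H$ is a bounded $N\times N$ matrix independent of $u$, the fourth-moment condition gives
$$
\frac{u'Hu}J=\frac{\tau_n^2}J\sum_j\sigma_j^2H_{jj}+O_p\big(\tau_n^2J^{-1/2}\big). \tag{B.3}
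$$
With Lemma A.6(b), this yields
$$
k_1q^1_1=\tau_n^2(s_1+o_p(1)),\qquad \hat V=\tau_n^2(s_1+s_2+o_p(1)).
$$
Similarly, (B.2), (B.3) and (A.10) give
$$
\hat\kappa_1\sum_{l\in\mathcal J}\pi_{1l}\hat\rho_l=\tau_n^2(s_1+s_2+o_p(1)).
$$
This is equality in (1).

Since $u$ is independent of the pre-treatment samples, Lemma A.6(c) gives
$$
\hat\delta_1=u_1-W_1'\hat U^1u+o_p(\tau_n).
$$
Given $u$ and the donors' samples, $W_1'\hat U^1u$ is centred normal with variance $\tau_n^2(s_1+o_p(1))$. This proves the expansion of $t_n$. If $\sigma_i^2/k_i$ is asymptotically constant, the row sums of $\Pi$ give $s_h=\sigma_1^2+o(1)$ for $h=1,2$. ∎

**Proof of Theorem 3.4.** (a) We have $\|Df\|^2\le\|f(y_1)\|^2+\int_0^1\|\dot f\|^2$. Approximate $\dot\theta_{it}$ in $L^2$ by piecewise polynomials of degree $s-2$ on $k$ equal intervals. The error is $O(k^{1-s})$. Let $\mathcal U$ be the image under $D$ of the primitives of such functions. Then
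$$
r_n\le Ck+Cnk^{2-2s}.
$$
Take $k=\lceil n^{1/(2s-1)}\rceil$.

For (b) and (c), take $n_{it}=n$ and a common covariate distribution whose first component is one. After treatment, let
$$
\theta_{it^*}(y)=(y+\tau_n\varepsilon_i)e_1,
$$
with i.i.d. standard normal $\varepsilon_i$ and $\tau_n=1/\log n$. Then (3) holds. The argument below is uniform in the treated group, which we label 1.

Let $\tilde U'$ be the derivative of the weights with respect to $\hat Z_1$. We claim that it suffices to show
$$
\|\tilde U\|=O_p(1),\qquad \|\tilde U'A\tilde U\|\to_p0 . \tag{B.4}
$$
Indeed, splitting $\mathbb R^d$ at $\mathcal V_{\lceil\epsilon J\rceil}$ gives, for every $\epsilon>0$,
$$
\|\tilde U\|_F^2\le\lceil\epsilon J\rceil\|\tilde U\|^2+C\epsilon^{-2}N\|\tilde U'A\tilde U\| .
$$
So $\|\tilde U\|_F^2=o_p(J)$. By Lemma A.1, the squared denominator of $t_n$ is then at most
$$
O_p(1)\,(1+\|\hat w\|^2)\big(n^{-1}+\|\tilde Ub\|^2/J\big)=o_p\big(\tau_n^2(1+\|\hat w\|^2)\big).
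$$
The numerator divided by $\tau_n(1+\|\hat w\|^2)^{1/2}$ is asymptotically standard normal. Hence $|t_n|\to_p\infty$.

(b) Let $\phi\ne0$ be smooth with support in $[1/4,3/4]$. For $t\le T_0$, put
$$
\phi_i(y)=N^{1/2-s}\phi(Ny-i+1),\qquad \theta_{it}(y)=(y+\phi_i(y))e_1 .
$$
This design is $s$-smooth, and $\phi_i\to0$ in $C^1$. So Assumption 2 holds and $K=1$.

Write $\mu=\mu_0\mathbf 1'+\vartheta\Psi$, where $\vartheta=\sqrt{n/J}\,N^{1-s}\to\infty$ and the columns of $\Psi$ are $N^{s-1}D(\phi_ie_1)$, stacked over periods. The supports are separated, so $\Psi'A^{-1}\Psi$, $\Psi'\Psi$ and $\Psi'A\Psi$ are diagonal. Since $m/N\to\infty$, their diagonal entries converge uniformly to $T_0\int\phi^2$, $T_0\int\dot\phi^2$ and $T_0\int\ddot\phi^2$.

The bound on $(I+A)^{-1/2}W$ and inequality (A.7) with $M=0$ concern $W$ alone, so they do not need Assumption 3. Both also hold for $W+\xi$ with probability tending to one. On that event, for $a\in\mathcal S_1$,
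$$
C\|a\|\,\|A^{-1/2}\hat Za\|\ge(\Psi a)'\hat Za\ge(c\vartheta-C)\|a\|^2 .
$$
Hence $\tilde U=\hat U^1$ satisfies $\|\tilde U'A\tilde U\|=\|\hat P^1\|\le C\vartheta^{-2}$.

For a unit vector $h$, let $v=\tilde Uh$. Then $\|A^{1/2}v\|\le C/\vartheta$, and so $\vartheta\|\Psi'v\|\le C$. Also
$$
\mathrm{pr}_{\mathcal S_1}(W+\xi)'v=\mathrm{pr}_{\mathcal S_1}(h-\vartheta\Psi'v).
$$
Now (A.7) gives $\|v\|\le C$, which proves (B.4).

(c) Take $\phi=0$ in the same design, so that Assumptions 2–4 hold and $K=1$. With $\ell=nJT_0\eta_n\to\infty$, the ridge weights have
$$
\tilde U=\hat U^1(I+\ell\hat P^1)^{-1}.
$$
Lemma A.4 gives $\|\tilde U\|=O_p(1)$. By (A.2), $\tilde U'A\tilde U=\hat P^1(I+\ell\hat P^1)^{-2}$, which has norm at most $1/\ell$. This proves (B.4). ∎
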